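# Equivalence of Deep Nets with a Piecewise Rational Squashing Function Is Local Only in the Piecewise Linear Case

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We determine the continuous piecewise rational squashing functions for which input-output equivalence of feedforward nets, of all depths and input dimensions, is generated by rewriting rules of bounded size. They are exactly the piecewise linear ones. For each of the others, and also for ELU, squared ReLU and hard-swish, there are nets with $O(M)$ inputs and hidden nodes which compute zero, but which cannot be reduced to $cM$ nodes without a rule involving more than $cM$ nodes. Here $c>0$ depends only on the activation. For softsign and ELU, two hidden layers suffice. The same construction limits the exact verification of tight inequalities by case splitting and multi-neuron relaxations, for every continuous piecewise smooth activation that is not piecewise linear.

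## 1 Outline of the background

Sussmann [15] described all the ways in which two tanh nets with one hidden layer can have the same input-output (I-O) map. One removes unused and constant nodes, merges sign-equivalent nodes, flips signs and permutes nodes. Each move involves at most two hidden nodes, however large the net is. In this sense equivalence is *local*.

Albertini, Sontag and Maillot [1] traced the theorem to an independence property of the activation. Elmohamed and Fox [2] carried it over to a family $\sigma_k$ of piecewise rational functions and, quoting Sontag, to Elliott's function $\sigma_p$, now called softsign. They contrasted these with the piecewise linear *clip* function, for which uniqueness fails. Their uniqueness results concern one hidden layer, whereas their experiments use three hidden layers with short-cut connections.

Locality has since been established at all depths in two basic cases. Following Fefferman [3], Vlačić and Bölcskei [17] showed that deep tanh nets need no new moves. Zhang and Bölcskei [18] showed that equivalence of non-degenerate deep ReLU nets on a box is generated by the axioms of many-valued logic. Thus a short list of moves can describe equivalence completely even when uniqueness fails.

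## 2 The questions

We take up three questions.

1. For which piecewise rational squashing functions do rules of bounded size account for all equivalences of deep nets?
2. When they do not, how large must the rules be?
3. Does it help to allow inequalities and case splitting, as network verifiers do?

The answer to the first question reverses the contrast drawn in [2]: such rules exist for clip, and they do not exist for $\sigma_k$ or $\sigma_p$. The answer to the second is that a rule may have to be as large as a constant fraction of the net. Section 7 shows that the obstruction survives case splitting. In our examples the number of inputs grows in proportion to the number of nodes.

## 3 Nets and Rules

### 3.1 Notation and Definitions

All activations are continuous. An activation is *piecewise smooth* if finitely many points cut $\mathbb R$ into closed intervals on each of which it agrees with a $C^\infty$ function. *Piecewise rational* and *piecewise linear* are defined likewise. The *jump* of a piecewise rational function at a point is its right piece minus its left piece, regarded as a rational function. A *breakpoint* is a point with nonzero jump.

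A *squashing function* has distinct finite limits at $\pm\infty$. A piecewise rational squashing function therefore has a breakpoint. The examples of [2] are $clip(t)=\max(-1,\min(1,t))$ and

$$
\sigma_p(t)=\frac{t}{1+|t|},\qquad
\sigma_k(t)=\begin{cases}t&|t|\le x_0,\\ \operatorname{sgn}(t)\bigl(1-(1-x_0)x_0^k|t|^{-k}\bigr)&|t|>x_0,\end{cases}
$$

where $k\ge1$ is an integer and $x_0=k/(k+1)$.

**Definition 3.1** A *net* with inputs $x_1,\dots,x_m$ has hidden nodes $y_j=\sigma(\gamma_j)$, $1\le j\le s$. The *node input* $\gamma_j$ is an affine function of the $x_i$ and of $y_1,\dots,y_{j-1}$. The output is an affine function of all the $x_i$ and $y_j$. The *size* of the net is $s$. We write $N_1\sim N_2$ if the outputs agree on $\mathbb R^m$. □

**Definition 3.2** Let $T^0_m$ be the real vector space with basis $1,x_1,\dots,x_m$. Let $T_m^{j+1}$ have as a basis these elements together with one symbol $\sigma[f]$ for each $f\in T_m^j$. The increasing union $T_m$ is the space of *expressions*. □

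Every net determines an expression, and every expression comes from a net. Permuting nodes, merging identical nodes and removing unused nodes leave the expression unchanged.

### 3.2 Local Rules

**Definition 3.3** A *rule* is a pair of nets $L\sim R$ on the same $l$ inputs. Its *size* is the sum of their sizes, and its *fan-in* is $l$. For a set $\mathcal R$ of rules, $\approx_{\mathcal R}$ is the smallest equivalence relation on $T_m$ that is compatible with linear combinations and with $f\mapsto\sigma[f]$, and that satisfies

$$L(f_1,\dots,f_l)\approx_{\mathcal R}R(f_1,\dots,f_l)$$

for all $(L,R)\in\mathcal R$ and all $f_i\in T_m$. The set $\mathcal R$ is *complete* if $\approx_{\mathcal R}$ coincides with $\sim$ for every $m$. We write $\mathcal R_s$ for the set of all rules of size at most $s$. □

Thus a rule may be applied anywhere in a net, in either direction, and any number of times. The intermediate nets may have any size and depth. Clearly $\approx_{\mathcal R}$ implies $\sim$. Every finite list of rules, even one whose weights are adjustable parameters, is contained in some $\mathcal R_s$.

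**Definition 3.4** A *hinge of order $r\ge1$* is a one-input net $\kappa$ with bounded output such that

- $\kappa(t)=0$ for $t\le0$;
- on some interval $[0,\delta]$, $\kappa$ is $C^\infty$ and $\kappa(t)=t^r+O(t^{r+1})$.

A hinge is *strong* if it has one hidden layer and no short-cuts, is analytic and non-polynomial on some open interval, and satisfies $\inf_{t\ge\delta}\kappa(t)>0$ for every $\delta>0$. □

## 4 Synopsis of the Results

### 4.1 The Main Theorems

**Theorem 1** *Let $\sigma$ be a piecewise rational squashing function. Then $\mathcal R_s$ is complete for some $s$ if and only if $\sigma$ is piecewise linear.*

**Theorem 2** *Let $\sigma$ be piecewise smooth and not piecewise linear, and suppose that it has a hinge. A hinge exists whenever $\sigma$ is piecewise rational with a breakpoint, and also for ELU. There are constants $c,C>0$ and, for every large $n$, a net $Z_n\sim0$ with these properties.*

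*(i) $Z_n$ has $3n^2+1$ inputs, size at most $Cn^2$ and depth at most $C$.*

*(ii) Let $\mathcal R$ consist of all rules of size at most $cn^2$, together with all rules of fan-in at most $n^c$, whatever their size. Then every net $N\approx_{\mathcal R}Z_n$ has size greater than $cn^2$.*

*(iii) If $\sigma$ has a strong hinge, as $\sigma_p$, $\sigma_k$ and ELU do, then $Z_n$ has two hidden layers and no short-cuts.*

The bound on rule size is optimal up to a constant, since $(Z_n,0)$ is itself a rule. For $\sigma_k$ and $\sigma_p$ the depth is optimal too, by the one-layer results in [2]. Squared ReLU and hard-swish are piecewise quadratic, so (i) and (ii) apply to them.

### 4.2 Earlier Work Behind the Method

The closest precedent lies in ordered algebra. Henriksen and Isbell [5] found totally ordered rings that violate real identities in sum, product and maximum. Isbell [6] showed that these identities have no finite basis. Madden [9] gives an account. From this work we take the idea of ordering a truncated polynomial ring in a way that no real point realizes. Orders that are realizable locally but not globally also occur in Scott and Suppes [11].

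Those results do not apply directly to nets, which are given neither a product nor a maximum. Moreover, a differentiable activation detects the sign of a small quantity only through its higher powers, and truncation may kill those powers. We construct orders on a torus for which the truncation degree is as large as we wish and independent of the size of the torus. This handles activations of every degree of smoothness and gives the linear bound.

The positive half of Theorem 1 is a version on all of $\mathbb R^m$ of the completeness theorem of [18]. We derive it from classical vector lattice theory in Section 6.

## 5 Piecewise Rational Nets and the Failure of Locality

### 5.1 Examples of Hinges

**Observation 5.1** The functions $\sigma_p$, $\sigma_k$ and ELU have strong hinges of order 2.

For $\sigma_p$, direct calculation gives

$$
\sigma_p(2t-1)-\tfrac12\sigma_p(t)+\tfrac12=
\begin{cases}0&t\le0,\\ t^2/(1-t^2)&0\le t\le\frac12,\\ 1-1/(2t(t+1))&t\ge\frac12.\end{cases}
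$$

For $\sigma_k$, put $g=1+\sigma_k$ and $h(t)=2^kg(2t)-g(t)$. Then $h=0$ for $t\le-x_0$. On $[-x_0,-x_0/2]$, $h$ is the function $(1-x_0)x_0^k|t|^{-k}$, which has positive second derivative, minus its tangent at $-x_0$. On $[-x_0/2,0]$, $h$ is affine and positive at both ends. For $t\ge0$ we have $h(t)\ge(2^k-1)g(t)\ge1$. So a positive multiple of $h(t-x_0)$ is a strong hinge.

ELU equals $e^t-1$ for $t\le0$ and $t$ for $t\ge0$. Put $g=1+\mathrm{ELU}$ and $h(t)=e\,g(t-1)-g(t)$. Then $h$ is convex, vanishes for $t\le0$, equals $e^t-1-t$ on $[0,1]$ and is affine for $t\ge1$. Take $\kappa(t)=2(h(t)-h(t-1))$. □

### 5.2 On the Existence of Hinges

**Proposition 5.2** *Every piecewise rational activation with a breakpoint has a hinge.*

<u>Proof</u>

One-input nets are piecewise rational. It suffices to find a nonzero one, $F$, that vanishes near $-\infty$. Indeed, after translation and scaling, $F$ satisfies the two displayed conditions of Definition 3.4. Replacing $F(t)$ by $F(t)-F(t-1)$ preserves these conditions, and finitely many such replacements make $F$ bounded.

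Let $\rho$ be the leftmost piece of $\sigma$. If $\rho$ is a polynomial, a high enough difference of $\sigma$ vanishes to the left of the first breakpoint and equals the jump just to its right. So assume that $\rho$ is not a polynomial.

A *mark* of a piecewise rational function is a pair $(p,\zeta)$, with $p\in\mathbb R$ and $\operatorname{Im}\zeta>0$, such that the jump at $p$ has a pole at $\zeta$. Its *angle* is $\arg(\zeta-p)$. Each function has finitely many marks.

**[Step 1]: Infinitely many angles occur among the nets of size 2.**

Let $b$ be a breakpoint of $\sigma$, with jump $J$. Then $J(b)=0$, so $J$ is not constant. Suppose that a net $h$ agrees near $0$ with a rational function $\bar h$, where $\bar h(0)=b$ and $\bar h'(0)\ne0$. Then the jump of $\sigma\circ h$ at $0$ is $\pm J\circ\bar h$. Below, $u$ denotes a point to the left of all breakpoints.

Suppose first that some such $J$ has a pole $\omega\in\mathbb C$. Necessarily $\omega\ne b$. The rational function

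$$g(t)=\rho(u+t)-\rho(u)-\rho'(u)t$$

is nonzero and vanishes to order at least two at $0$. Hence $g(\zeta)/\zeta$ and $g(\zeta)/(\omega-b)$ are nonconstant. Both are finite and nonreal for a dense set of $\zeta$ in the upper half-plane. For such $\zeta$, the equation $\lambda\zeta+\mu g(\zeta)=\omega-b$ has a real solution $(\lambda,\mu)$, and $\lambda\ne0$. Near $0$, the function $\bar h(t)=b+\lambda t+\mu g(t)$ is computed by a net $h$ of size 1. Then $(0,\zeta)$ is a mark of $\sigma\circ h$.

Suppose instead that all jumps are polynomials. Then all pieces of $\sigma$ have the same finite poles. None is real, because $\sigma$ is continuous. So $\rho$ has a pole $\omega$ with $\operatorname{Im}\omega>0$. Whenever $\rho'(u)\ne0$, the choice $h(t)=b+\sigma(u+t)-\sigma(u)$ gives the mark $(0,\omega-u)$.

In either case we can choose nets $F_1,F_2,\dots$ of size 2 such that $F_j$ has a mark whose angle $\theta_j$ occurs in none of $F_1,\dots,F_{j-1}$. Their leftmost pieces have degrees bounded by a constant $E$.

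**[Step 2]: Independence.**

Let $\Gamma$ be the group of increasing affine maps of $\mathbb R$. We claim that the functions $F_j\circ g^{-1}$, for $j\ge1$ and $g\in\Gamma$, are linearly independent.

Identify the pairs of angle $\theta$ with $\Gamma$ by $f\mapsto(f(0),f(e^{i\theta}))$. Passing from $F$ to $F\circ g^{-1}$ multiplies its marks on the left by $g$. Order $\Gamma$ by comparing values near $+\infty$. This total order is invariant under multiplication on both sides.

Given a nontrivial linear combination, take the largest $j$ that occurs, and then the largest $g$ that occurs with this $j$. Let $f$ be the largest mark of $F_j$ of angle $\theta_j$. The mark $gf$ of that angle belongs to exactly one term. It is therefore a mark of the sum, and the sum is nonzero.

**[Step 3]: Dependence near $-\infty$.**

We use the counting argument of Tamari [16]. Put $l=7E+2$. Choose a finite set $\Sigma\subset\Gamma$ such that $\Sigma\cdot\{0,i,-i\}$ contains the finite poles of the leftmost pieces of $F_1,\dots,F_l$. The discrete group $\Gamma$ is solvable, hence amenable. By Følner's theorem [4], there is a finite nonempty $\Phi\subset\Gamma$ with $|\Phi\Sigma|\le2|\Phi|$.

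Consider the $l|\Phi|$ functions $F_j\circ g^{-1}$ with $j\le l$ and $g\in\Phi$. Their leftmost pieces have degree at most $E$, and their finite poles lie in a common set of at most $6|\Phi|$ points. By partial fractions, these pieces span a space of dimension at most

$$6E|\Phi|+E+1<l|\Phi|.$$

The pieces have real coefficients, so a nontrivial real combination of the functions vanishes near $-\infty$. By Step 2 it is not identically zero. **QED.**

### 5.3 Matching Polynomials at a Point

For the rest of Section 5, $\sigma$ is piecewise smooth and not piecewise linear.

**Lemma 5.3** *For every polynomial $p$ and every positive integer $D$, there is a net $P$ such that, near the origin,*

$$P(x)=p(x)+O(|x|^{D+1}),\qquad P(x)\le p(x).\tag{1}$$

*If a one-input net $\varphi$ is analytic and non-polynomial on some open interval, then $P$ can be a linear combination of compositions of $\varphi$ with affine functions.*

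<u>Proof</u>

It suffices to realize every Taylor polynomial at the origin by a net that is smooth there. Matching $p-|x|^{2D+2}$ through degree $2D+2$ then gives (1).

Choose $b$ inside a piece with $\sigma''(b)\ne0$. The net

$$\Pi(u,v)=\frac{\sigma(b+u+v)-\sigma(b+u)-\sigma(b+v)+\sigma(b)}{\sigma''(b)}$$

is smooth near $0$ and vanishes on both axes, so it equals $uv(1+O(|u|+|v|))$. Iterating $\Pi$ gives a smooth germ $x^\alpha(1+O(|x|))$ for every monomial $x^\alpha$. Linear combinations of these match any Taylor polynomial, one degree at a time.

For the second assertion, choose $b$ at which no derivative of $\varphi$ vanishes. Only countably many points of the interval are excluded. By the Vandermonde determinant, combinations of $\varphi(b+jt)$, $0\le j\le d$, match every polynomial in $t$ through degree $d$. Finally, powers of linear forms span all polynomials. **QED.**

### 5.4 An Order That Is Real Only Locally

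Fix integers $n>D\ge6$, and let $V=(\mathbb Z/n)^2$ be the vertex set of a grid on the torus. Attach an indeterminate $X_v$ to the horizontal edge from $v$ to $v+(1,0)$, and an indeterminate $Y_v$ to the vertical edge from $v$ to $v+(0,1)$. With $v'=v-(1,0)$ and $v''=v-(0,1)$, put

$$q_v=(X_vY_v)^2-(X_{v'}Y_{v''})^2.\tag{2}$$

**Observation 5.4** At every real point, $q_v\le0$ for some $v$. Indeed, both squares in (2) are nonnegative, and the product of the first over all $v$ equals the product of the second. □

We now construct an order in which every $q_v$ is positive. Monomials will have degree at most $D$, and we identify them with their exponent vectors, indexed by the edges.

For $h:V\to\mathbb R$, let $\partial h$ assign the number $h(v)-h(w)$ to the edge from $v$ to $w$. Let $U$ be the image of $\partial$. Two monomials $\alpha,\beta$ are *tied* if $\alpha-\beta\in U$.

A monomial *uses* a row of the grid if it contains a horizontal edge of that row. It uses a column if it contains a vertical edge of that column. Let $S(\alpha)$ be the set of vertices whose row and column are both used by $\alpha$. Then $|S(\alpha)|\le D^2$.

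**Lemma 5.5** *Tied monomials $\alpha,\beta$ have equal degrees, and $S(\alpha)=S(\beta)$. There is a unique function $h_{\alpha\beta}$ supported in $S(\alpha)$ with $\alpha-\beta=\partial h_{\alpha\beta}$.*

<u>Proof</u>

Let $\alpha-\beta=\partial h$. The entries of $\partial h$ along any row or column sum to zero. So $\alpha$ and $\beta$ have the same degree on each row and on each column, which proves the first assertion.

It follows that $h$ is constant on each unused row and on each unused column. Since $n>D$, there is at least one of each, and every row meets every column. Hence $h$ takes a single value on their union, which is $V\setminus S(\alpha)$. Subtract this value. Uniqueness holds because the kernel of $\partial$ consists of the constants. **QED.**

Choose $w\in U^\perp$ such that $w\cdot\alpha\ne w\cdot\beta$ whenever $\alpha,\beta$ are not tied. Choose $\tau\in(0,\infty)^V$ such that $\tau\cdot h_{\alpha\beta}\ne0$ whenever $\alpha,\beta$ are tied and distinct. Each choice only requires avoiding finitely many hyperplanes.

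**Definition 5.6** The monomial $\alpha$ *dominates* $\beta$ if the first nonzero number in the list

$$\deg\beta-\deg\alpha,\qquad w\cdot(\beta-\alpha),\qquad \tau\cdot h_{\alpha\beta}\tag{3}$$

is positive. The third number is needed only for tied monomials. This is a total order, since Lemma 5.5 gives $h_{\alpha\gamma}=h_{\alpha\beta}+h_{\beta\gamma}$ within a class of tied monomials. □

**Definition 5.7** Let $A$ be the algebra of real polynomials of degree at most $D$ in the $X_v,Y_v$, in which products are truncated above degree $D$. The *sign* of a nonzero $a\in A$ is the sign of the coefficient of its dominant monomial. This makes $A$ a totally ordered vector space.

Write $a_0$ for the constant term of $a$, and put

$$\sigma_A(a)=\sum_{j=0}^D\frac{\sigma^{(j)}(a_0\pm)}{j!}(a-a_0)^j.\tag{4}$$

Here we take right derivatives if $a\ge a_0$, and left derivatives otherwise. Let $S(a)=S(\alpha)$, where $\alpha$ is the dominant monomial of $a-a_0$. For constant $a$, let $S(a)=\emptyset$. □

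**Observation 5.8** The two monomials in (2) are tied, and the function $h_{\alpha\beta}$ for them is twice the indicator of $v$. Hence $q_v>0$ in $A$ for every $v$, and $S(q_v)=\{v\}$. □

A net $N$ with $l$ inputs can be evaluated at $\mathbf a\in A^l$ by using $\sigma_A$ at its nodes. Call the result $N_A(\mathbf a)$. Let $S(N,\mathbf a)$ be the union of the sets $S(\gamma)$ over the node inputs $\gamma$ of this evaluation.

**Observation 5.9** If $N$ has size $s$, then

$$|S(N,\mathbf a)|\le D^2\min\left\{s,\binom{l+D}{D}\right\}.\tag{5}$$

The first bound is immediate. For the second, remove the constant terms from the entries of $\mathbf a$. Products of at most $D$ of the resulting elements span a subalgebra of dimension at most $\binom{l+D}{D}$. It contains every $\gamma-\gamma_0$. Elements with distinct dominant monomials are linearly independent, and the bound follows. □

### 5.5 Small Rules Hold in the Algebra

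The next lemma says that the order becomes real as soon as one vertex is given up. We write $f\doteq g$ to mean $f-g=O(\varepsilon^{D+1/2})$ as $\varepsilon\downarrow0$.

**Lemma 5.10** *For each $v_0\in V$ there are positive edge weights $W_e$ with the following properties. Let $a(\varepsilon)$ be the value of $a\in A$ when the indeterminate of each edge $e$ is replaced by $\varepsilon^{W_e}$.*

*(a) If $a\ne0$, then $|a(\varepsilon)|/\varepsilon^{D+1/2}\to\infty$. Every product of $D+1$ factors $a(\varepsilon)$, each with $a_0=0$, is $\doteq0$.*

*(b) If $v_0\notin S(a)$, then for small $\varepsilon$ the numbers $a(\varepsilon)-a_0$ and $a(\varepsilon)$ have the signs of $a-a_0$ and $a$ respectively.*

*(c) If $v_0\notin S(N,\mathbf a)$, then $N(\mathbf a(\varepsilon))\doteq N_A(\mathbf a)(\varepsilon)$.*

<u>Proof</u>

The vectors $\partial1_v$ with $v\ne v_0$ are linearly independent. Choose $\lambda$ with $\lambda\cdot\partial1_v=-\tau_v$ for all these $v$. Put

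$$W=\mathbf 1+\eta w+\eta^2\lambda,$$

where $\mathbf 1$ is the all-ones vector and $\eta>0$ is small.

Suppose that $\alpha$ dominates $\beta$ and that $v_0\notin S(\alpha)$. We claim that $W\cdot\alpha<W\cdot\beta$. This is clear for small $\eta$ if one of the first two numbers in (3) decides the comparison. Otherwise $h_{\alpha\beta}(v_0)=0$, and

$$W\cdot(\beta-\alpha)=\eta^2\,\tau\cdot h_{\alpha\beta}>0.$$

For small $\eta$ we also have

$$D\max_eW_e<D+\tfrac12<(D+1)\min_eW_e.$$

These are finitely many strict inequalities. We can therefore perturb $W$, keeping all of them, so that distinct monomials have distinct weights. This gives (a) and (b).

For (c), note first that $(ab)(\varepsilon)\doteq a(\varepsilon)b(\varepsilon)$, by (a). Let $\gamma\in A$ be a node input. By (b), $\gamma(\varepsilon)$ lies on the side of $\gamma_0$ used in (4). Taylor's theorem gives

$$\sigma(\gamma(\varepsilon))\doteq\sigma_A(\gamma)(\varepsilon).$$

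Since $\sigma$ is locally Lipschitz, an error $O(\varepsilon^{D+1/2})$ in a node input produces an error of at most that order in its output. Induction over the nodes proves (c). **QED.**

**Corollary 5.11** *Suppose that every rule in $\mathcal R$ has size $s$ and fan-in $l$ satisfying*

$$D^2\min\left\{s,\binom{l+D}{D}\right\}<n^2.\tag{6}$$

*If $N\approx_{\mathcal R}N'$, then $N_A(\mathbf a)=N'_A(\mathbf a)$ for every $\mathbf a$.*

<u>Proof</u>

Let $(L,R)\in\mathcal R$ and $\mathbf b\in A^l$. By (5) and (6), some $v_0$ lies outside $S(L-R,\mathbf b)$. The net $L-R$ vanishes at all real points. Parts (c) and (a) of Lemma 5.10 therefore give $L_A(\mathbf b)=R_A(\mathbf b)$.

Evaluation at $\mathbf a$ is a linear map $T_m\to A$ that turns $\sigma[\,\cdot\,]$ into $\sigma_A$. So the relation of having equal values at $\mathbf a$ satisfies all the conditions of Definition 3.3. Hence it contains $\approx_{\mathcal R}$. **QED.**

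### 5.6 A Zero Net That Cannot Be Reduced

<u>Proof of Theorem 2</u>

The assertions about the existence of hinges are Observation 5.1 and Proposition 5.2. Let $\kappa$ be a hinge of order $r$, and put

$$K=2r+4,\qquad D=3Kr.$$

The inputs are $\xi=(x_v,y_v,z_v,t)_{v\in V}$, so there are $m=3n^2+1$ of them.

**[Step 1]: A net that is nonpositive near the origin.**

Use Lemma 5.3 to obtain a net $P_*$ for the polynomial $t^K$, and nets $P_v$ for the polynomials

$$-\bigl(q_v(x,y)+z_v-t^2\bigr)^2.\tag{7}$$

We take all the $P_v$ to be copies of one net with six inputs. Define

$$G=P_*(t)+\sum_{v\in V}\bigl(P_v-\kappa(z_v)\bigr).$$

Choose $\delta>0$, independent of $n$, so that the inequalities in (1) hold on the cube $Q=[-2\delta,2\delta]^m$. Take it small enough that, for $|z|,|t|\le2\delta$,

$$\kappa(z)\ge\tfrac12\max(z,0)^r,\qquad t^K\le\min\{t^4/4,\ t^{2r}/2^{r+1}\}.$$

On $Q$, every $P_v$ and every $-\kappa(z_v)$ is nonpositive. At a given point of $Q$, take $v$ with $q_v\le0$, by Observation 5.4. If $z_v\ge t^2/2$, then $\kappa(z_v)\ge t^K$. Otherwise $P_v\le-t^4/4\le-t^K$. Since $P_*\le t^K$, we conclude that $G\le0$ on $Q$.

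**[Step 2]: Its value in $A$.**

Fix a vertex $o$, and let $\mathbf a\in A^m$ be the point

$$x_v=X_v,\qquad y_v=Y_v,\qquad t=X_o^3,\qquad z_v=X_o^6-q_v.\tag{8}$$

All these entries have constant term zero. By Observation 5.8, $z_v<0$ and $S(z_v)=\{v\}$.

The sizes of $P_*$, $P_v$ and $\kappa$ do not depend on $n$. For large $n$ we may therefore apply Lemma 5.10 to each of them separately, with a new choice of $v_0$ each time.

- The polynomial (7) vanishes at $\mathbf a(\varepsilon)$. By (1), the value of $P_v$ in $A$ is $0$.
- In the same way, the value of $P_*$ is $X_o^{3K}$.
- For $\kappa(z_v)$, choose also $v_0\ne v$. Then $z_v(\varepsilon)<0$, so $\kappa_A(z_v)=0$.

Thus $G_A(\mathbf a)=X_o^{3K}$. Since $\kappa(u)=u^r+O(u^{r+1})$ for small $u>0$, one more application of the lemma gives

$$\kappa_A(G_A(\mathbf a))=X_o^D\ne0.\tag{9}$$

**[Step 3]: From the cube to the whole space.**

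Choose $t_1$ near which $\kappa$ is smooth and has nonzero derivative. For small $\mu>0$, the net $\psi_1(t)=\mu(\kappa(t_1+t)-\kappa(t_1))$ takes all its values in $[-2\delta,2\delta]$. By Lemma 5.3, some net $\psi_2$ agrees with the local inverse of $\psi_1$ up to $O(t^{D+1})$.

The net $\psi=\psi_1\circ\psi_2$ then has values in $[-2\delta,2\delta]$ and equals $t+O(t^{D+1})$ near $0$. For large $n$, Lemma 5.10 shows that $\psi_A$ fixes every entry of $\mathbf a$. Put

$$Z_n=\kappa\bigl(G(\psi(\xi_1),\dots,\psi(\xi_m))\bigr).$$

Step 1 gives $Z_n\sim0$, and (9) gives $(Z_n)_A(\mathbf a)=X_o^D$. Assertion (i) is clear.

If $\kappa$ is strong, we proceed differently. Take $\varphi=\kappa$ in Lemma 5.3, so that $G$ is bounded and has one hidden layer with no short-cuts. The net

$$H=\sum_{i=1}^m\bigl(\kappa(\xi_i-\delta)+\kappa(-\xi_i-\delta)\bigr)$$

is nonnegative, and it has a positive lower bound outside $Q$. Hence $G-\Lambda H\le0$ on $\mathbb R^m$ when $\Lambda$ is large. Each term of $H$ vanishes near the origin, so its value at $\mathbf a$ is $0$, by Lemma 5.10. The net

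$$Z_n=\kappa(G-\Lambda H)$$

therefore satisfies (i) and (iii). Again $Z_n\sim0$ and $(Z_n)_A(\mathbf a)=X_o^D$.

**[Step 4]: Irreducibility.**

Take $c=1/(2D^2)$. A rule of size at most $cn^2$ satisfies (6). For large $n$, so does a rule of fan-in $l\le n^c$, because

$$\binom{l+D}{D}\le(l+1)^D\le2^Dn.$$

Suppose that $N\approx_{\mathcal R}Z_n$ and that $N$ has size at most $cn^2$. Then $N\sim0$, so $(N,0)$ belongs to $\mathcal R$, and $Z_n\approx_{\mathcal R}0$. Corollary 5.11 now gives $X_o^D=0$ in $A$, a contradiction. **QED.**

This also proves the "only if" half of Theorem 1.

## 6 Locality of Piecewise Linear Nets

<u>Proof of the "if" half of Theorem 1</u>

Let $\sigma$ be a piecewise linear squashing function. Write $clip_0(t)=(1+clip(2t-1))/2$ for clipping to $[0,1]$.

**[Step 1]: The functions $\sigma$ and $clip$ compute each other.**

Since $\sigma$ is constant near $\pm\infty$, it is a constant plus a combination of clips of affine functions.

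Conversely, at a breakpoint $b$ the net $\sigma(b+t)-\sigma(b)-\sigma'(b-)t$ is a nonzero multiple of $\max(t,0)$ near $0$. By scaling, maxima and minima of bounded nets are nets. Rescaling and truncating $\sigma$ therefore gives nets $u,g$, with values in $[0,1]$, such that

- $u=clip_0$ on $[-2,2]$;
- $g=0$ on $(-\infty,0]$ and $g=1$ on $[1,\infty)$.

On all of $\mathbb R$ we then have

$$clip_0(t)=\max\{\min\{u(t),g(t+1)\},\ g(t-1)\}.$$

Fix a $\sigma$-net $\chi$ that computes $clip$. The identities used below have finitely many shapes, with varying real coefficients. Choose $s$, independent of $m$, so that $\mathcal R_s$ contains them all, including the expression of $\sigma$ through $\chi$. They then hold in the vector space $B=T_m/\!\approx_{\mathcal R_s}$.

**[Step 2]: The bounded elements form a vector lattice.**

Put $\chi_M(b)=M\chi(b/M)$. Let $B_0$ be the set of $b\in B$ with $\chi_M(b)=b$ for some $M\ge1$. We have the identity

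$$\chi_{M'}\bigl(\lambda\chi_M(x)+\mu\chi_M(y)\bigr)=\lambda\chi_M(x)+\mu\chi_M(y)\quad\text{for }M'\ge(|\lambda|+|\mu|)M.$$

It shows that $M$ may always be increased and that $B_0$ is a subspace. This subspace contains $1$ and the images of $\chi$ and $\sigma$.

For $b\in B_0$, put $b^+=M\,clip_0(b/M)$ with $M$ large, where $clip_0$ is computed through $\chi$. Put $b^-=(-b)^+$ and $b\vee b'=b+(b'-b)^+$. Independence of $M$, and each equational axiom of vector lattices, becomes a real identity of bounded size when every variable $x$ is replaced by $\chi_M(x)$. So $B_0$ is a vector lattice. In the same way, $1\ge0$ and $\chi_M(b)=(b\wedge M)\vee(-M)$ in $B_0$.

An inequality $b\le b'$ in $B_0$ is the equation $(b-b')^+=0$. Hence the following real relations hold for all $x,y\in B$ and $\lambda>0$:

$$\chi(-x)=-\chi(x),\qquad \chi(x+y)^-\le\chi(x)^-+\chi(y)^-,\qquad \chi(\lambda x)^-\le(1+\lambda)\chi(x)^-,\tag{10}$$

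$$0\le1-\chi(x)\le2\chi(x-1)^-,\qquad |\chi(x-\chi(x))|\le\chi(1-x)^-+\chi(1+x)^-.\tag{11}$$

**[Step 3]: Completeness.**

It suffices to show that every $f\sim0$ has class $\bar f=0$ in $B$. Since $\sigma$ is bounded, the coefficients of the $x_i$ in the expression $f$ vanish. Thus $\bar f\in B_0$.

Suppose that $\bar f\ne0$. Every vector lattice embeds in a product of totally ordered vector spaces (see [8]). So there is a vector lattice homomorphism $\pi$ from $B_0$ to such a space with $\pi(\bar f)\ne0$. Since $|\bar f|\le M$ for some $M$, we have $\pi(1)>0$.

For $b\in B$, write $b\succeq0$ if $\pi(\chi(b))\ge0$. By (10), this defines a total preorder compatible with the linear structure. Identifying equivalent elements gives a totally ordered vector space $\Omega$. For $b\in B_0$, the condition $b\succeq0$ is equivalent to $\pi(b)\ge0$. So $1>0$ and $\bar f\ne0$ in $\Omega$.

By (11) and oddness, the image of $\chi(b)$ in $\Omega$ is $1$ if $b\succeq1$, is $-1$ if $b\preceq-1$, and is the image of $b$ otherwise. Thus $\chi$ acts on $\Omega$ as clipping.

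Write $f$ as a clip net and evaluate it in $\Omega$ at the images of $x_1,\dots,x_m$. Record the piece used at each node and the nonzero sign of the output. This gives a finite system of weak and strict affine inequalities, with real coefficients, that is solvable in $\Omega$. Fourier–Motzkin elimination shows that it is solvable in $\mathbb R$. So $f$ is nonzero at a real point, a contradiction. **QED.**

## 7 A Consequence for Verification

### 7.1 Why consider case splitting?

Network verifiers combine linear reasoning, case splitting [12] and bounds on small groups of nodes [14]. Mao, Zhang and Vechev [10] proved that multi-neuron convex relaxations alone are incomplete. They also showed that, for ReLU, auxiliary nodes or a partition of the domain restore completeness. We allow both remedies without limit.

**Definition 7.1** A *fact of size at most $s$* is a true statement of the form "$N\ge0$ wherever $\ell_1\ge0,\dots,\ell_j\ge0$". Here the $\ell_i$ are affine, and $N$ is a net with at most $s$ inputs and hidden nodes in total.

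A *certificate* that $F\ge0$ on a box is a finite tree of deductions about expressions in $T_m$. It starts from $1\ge0$ and the inequalities of the box. The allowed steps are:

- taking nonnegative linear combinations;
- applying a fact to arbitrary expressions for which its hypotheses have been deduced;
- splitting into the cases $f\ge0$ and $-f\ge0$, for an arbitrary expression $f$.

Every branch must end in $F\ge0$ or in $-1\ge0$. □

### 7.2 The Result

**Theorem 3** *Let $\sigma$ be piecewise smooth.*

*(i) If $\sigma$ is piecewise linear, every true inequality $F\ge0$ for a net on a box has a certificate using facts of size at most 2.*

*(ii) Otherwise there are $c>0$ and, for every large $n$, a net with $O(n^2)$ inputs and hidden nodes that is nonnegative on a box but has no certificate using facts of size at most $cn^2$. If $\sigma$ is analytic and non-polynomial on some open interval, as tanh, GELU and softsign are, then one hidden layer suffices.*

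<u>Proof</u>

For (i), split on the position of every node input relative to every breakpoint. On each branch, facts of size 2 equate every node with an affine function of its input. The affine form of Farkas' lemma [13] completes the branch.

For (ii), take $K=6$ and $D=18$, and construct $P_*$ and $P_v$ as in Section 5.6. This needs no hinge. Put

$$F=-P_*-\sum_vP_v,$$

and consider a small cube about the origin, restricted to $z_v\le0$ for all $v$. On this box every $P_v$ is nonpositive, and a vertex with $q_v\le0$ has $P_v\le-t^4$. Hence $F\ge t^4-t^6\ge0$. The point $\mathbf a$ of (8) satisfies the inequalities of the box in $A$, but $F_A(\mathbf a)=-X_o^{18}<0$.

We claim that facts of size at most $s$ hold in $A$ when $(s+1)D^2<n^2$. Suppose that $\mathbf b\in A^l$ satisfies the hypotheses of such a fact and that $N_A(\mathbf b)<0$. Modulo constants, the elements $\ell_i(\mathbf b)$ span a space of dimension at most $l$. So the sets $S(\ell_i(\mathbf b))$, $S(N,\mathbf b)$ and $S(N_A(\mathbf b))$ together contain at most $(s+1)D^2$ vertices. Choose $v_0$ outside them.

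The map $a\mapsto a(\varepsilon)$ is linear. By Lemma 5.10, for small $\varepsilon$ the real point $\mathbf b(\varepsilon)$ satisfies the hypotheses of the fact and violates its conclusion. This is impossible, and the claim follows.

Now take a certificate that uses only such facts, and at each split follow a case that is true at $\mathbf a$. Every inequality on this branch is true at $\mathbf a$. So the branch can end neither in $F\ge0$ nor in $-1\ge0$. The assertion about one hidden layer follows from Lemma 5.3 with $\varphi=\sigma$. **QED.**

**Remark 7.2** The same branch argument shows that the inequality $-Z_n\ge0$, for the nets of Theorem 2, has no certificate on $[-1,1]^m$ from facts of size at most $cn^2$. These inequalities are tight. Theorem 3 makes no claim about verification with a positive margin. Its obstruction concerns the existence of certificates of any length, and so differs from computational hardness results such as [7]. □

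## 8 Concluding Remarks

Among continuous piecewise rational squashing functions, exactly the piecewise linear ones admit a description of deep equivalence by rules of bounded size. For $\sigma_k$ and $\sigma_p$, moves on two nodes suffice with one hidden layer. With two hidden layers, a net can compute zero and still require a rule comparable in size to the whole net.

Our lower bounds use a growing number of inputs. We do not know whether softsign nets with a fixed number $m$ of inputs admit a complete set of rules whose size is bounded in terms of $m$.
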